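# LINKING THE DICKMAN CHAIN TO ITS POISSON DOMINATING CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the Dickman Markov chain to the Poisson chain of Devroye and Fawzi so that its integer part stays dominated, and its conditional law given the history of the Poisson chain depends only on the last state. For the Vervaat perpetuity with parameter $\beta$ and the corresponding Poisson($\beta$) chain, such a coupling exists if and only if $\beta\le 1$. In general, the least integer that must be added to the Poisson chain is $\lceil\beta\rceil-1$.

## 1. Introduction

The Vervaat perpetuity with parameter $\beta>0$ (Vervaat, 1979) is the sum
$$Y=W_1+W_1W_2+W_1W_2W_3+\cdots,$$
where $W_i=U_i^{1/\beta}$ and the $U_i$ are independent and uniform on $[0,1]$. The case $\beta=1$ is the Dickman distribution, familiar from prime factors (Dickman, 1930) and from Quickselect (Hwang and Tsai, 2002). The law of $Y$ is the unique stationary law of the chain $X_{t+1}=W_{t+1}(1+X_t)$.

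Devroye and Fawzi (2010) generate Dickman variates by coupling from the past. They keep $\lfloor X_t\rfloor$ below the integer chain $Z_{t+1}=\lfloor U_{t+1}(Z_t+2)\rfloor$, whose stationary law is Poisson(1), a choice suggested by the tail estimates of Goldie and Grübel (1996). Their output is computed from the whole path of $Z$ since its last visit to $0$, and its conditional law does depend on that path.

We ask whether this dependence is necessary. Can the two chains be coupled, still with $\lfloor X_t\rfloor\le Z_t$, so that the past of $Z$ says nothing about $X_t$ beyond what $Z_t$ says? If so, the Poisson chain is an exact discrete model of the Dickman chain as well as a bound for it.

Other work on perpetuities uses dominating chains as bounds only. This includes Fill and Huber (2010), who report that an early draft of theirs used a shifted Poisson chain, Blanchet and Sigman (2011), and Cloud and Huber (2017). The property we want is a Markov intertwining, in the sense of Rogers and Pitman (1981) and Diaconis and Fill (1990). Miclo (2018) relates intertwining to spectra for finite chains. Miclo and Patie (2019) and Miclo et al. (2022) intertwine several continuous processes with integer ones through Poisson and gamma kernels. We know of no earlier intertwining between a perpetuity and a chain that dominates it.

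In this paper, we show that the answer is yes. In particular, if $Z_0=0$, one randomized map, the same for all $t$, turns $Z_t$ into a copy of the sum of the first $t+1$ terms of $Y$. We also settle the question for every $\beta$, with an extension of $Z$ whose stationary law is Poisson($\beta$). For an integer $d$, a coupling of this kind with $\lfloor X_t\rfloor\le Z_t+d$ exists exactly when $d\ge\beta-1$. The Dickman distribution is thus the last member of the family for which $d=0$ works. The result is structural, and we do not claim a faster generator.

## 2. The coupling

**Preliminaries.** Fix $\beta>0$, and put $j=\lceil\beta\rceil$ and $W=U^{1/\beta}$. Let $Q(x,\cdot)$ be the law of $W(1+x)$. The sum $Y_t$ of the first $t$ terms of $Y$ has law $\delta_0Q^t$.

Let $P(n,\cdot)$ be the law of a binomial$(n+1,W)$ variable. A beta integral gives
$$P(n,i)=\frac{v_i}{V_{n+1}}\quad(0\le i\le n+1),\qquad v_i=\frac{\beta(\beta+1)\cdots(\beta+i-1)}{i!},\quad V_n=\sum_{i=0}^nv_i .$$
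For $\beta=1$ this is the kernel of Devroye and Fawzi. The Poisson($\beta$) law is stationary for $P$, because $\mathbb E\{(1-uW)e^{-\beta uW}\}=e^{-\beta u}$.

A *linked coupling* is a stationary process $(Z_t,X_t)_{t\ge0}$ in $\mathbb N\times[0,\infty)$ with three properties:

(a) $(Z_t)$, observed alone, is a Markov chain with kernel $P$.

(b) Given both coordinates up to time $t$, $X_{t+1}$ has law $Q(X_t,\cdot)$.

(c) There are laws $\mu_0,\mu_1,\dots$ such that, given $Z_0,\dots,Z_t$, $X_t$ has law $\mu_{Z_t}$.

Computing the law of $X_1$ given $Z_0=n$ in two ways, we find
$$\mu_nQ=\sum_iP(n,i)\mu_i,\qquad n\ge0.\tag{1}$$
A family of probability measures on $[0,\infty)$ that satisfies (1) is called a *link*. Taking every $\mu_n$ to be the law of $Y$ gives a trivial link. Domination rules this out, since it requires $\mu_n([0,n+1])=1$.

**Defining the link.** Define polynomials $p_n$ by $p_0=1$ and $\lambda p_n(\lambda)=\sum_iP(n,i)p_i(\lambda)$. Then $p_n$ has degree $n$, its leading coefficient is positive, and $p_n(1)=1$. Subtracting consecutive equations, after clearing denominators, gives
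$$v_{n+1}p_{n+1}=\lambda\,(V_{n+1}p_n-V_np_{n-1}),\qquad n\ge1.\tag{2}$$
Equation (1) is equivalent to $\mu_n=\mu_0\,p_n(Q)$. We choose
$$\mu_n=\delta_0Q^j\,p_n(Q).\tag{3}$$
This is a signed measure of mass one on $[0,n+j]$, and it has a density $\varphi_n$. The main task is to prove that $\varphi_n\ge0$.

*Remark.* For $\beta=1$, $\mu_0$ is uniform on $[0,1]$, and $\varphi_1(x)$ equals $2\log2-1$ on $[0,1]$ and $2\log(2/x)$ on $(1,2]$. There is heavy cancellation already in $\mu_3=24\,\mathcal L(Y_4)-26\,\mathcal L(Y_3)+3\,\mathcal L(Y_2)$, where $\mathcal L$ denotes the law.

**The procedure.** Once positivity is known, the construction of Diaconis and Fill (1990) applies.

> **Linked coupling**
>
> Draw $Z_0$ from the Poisson($\beta$) law, and then $X_0$ from $\mu_{Z_0}$.
>
> For $t=0,1,2,\dots$:
>
> 1. Set $X_{t+1}=W_{t+1}(1+X_t)$, with a new independent $W_{t+1}$.
> 2. Set $Z_{t+1}=i$ with probability proportional to $P(Z_t,i)\,\varphi_i(X_{t+1})$.

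**Theorem 1.** *Let $\beta>0$ and let $d$ be an integer. A linked coupling with $\lfloor X_t\rfloor\le Z_t+d$ almost surely exists if and only if $d\ge\beta-1$. The measures (3) are probability measures, and the procedure gives such a coupling with $d=\lceil\beta\rceil-1$. Moreover,*
$$\mathcal L(Y_{t+j})=\sum_nP^t(0,n)\,\mu_n\quad(t\ge0),\qquad \mathcal L(Y)=\sum_n\frac{e^{-\beta}\beta^n}{n!}\,\mu_n .\tag{4}$$

*Proof.* The positivity of (3) and the necessity of $d\ge\beta-1$ are proved in the following subsections.

Suppose that $X_t$ has law $\mu_n$ given a history $Z_0,\dots,Z_t$ that ends in $n$. By (1), $X_{t+1}$ then has density $\sum_iP(n,i)\varphi_i$. So step 2 is well defined almost surely, and $(Z_{t+1},X_{t+1})$ has conditional law $P(n,i)\varphi_i(x)\,dx$. Induction gives (a), (c) and stationarity, while (b) holds by construction. Since $\mu_n$ has a density on $[0,n+j]$, we have $\lfloor X_t\rfloor\le Z_t+j-1$ almost surely.

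Iterating (1) gives the first identity in (4). The second holds because the law of $X_0$ is stationary for $Q$. □

**Analysis of positivity.** We attach a spectral measure to each chain and a cone of polynomials to each measure. The cone of $P$ contains every $p_n$, and the cone of $Q$ produces only nonnegative measures. We then compare the two cones.

Let $\gamma$ be Euler's constant, $\operatorname{Ein}(s)=\int_0^s(1-e^{-z})\,dz/z$, and
$$E_1(s)=\operatorname{Ein}(s)-\gamma-\log s=\int_s^\infty e^{-z}\,\frac{dz}z .$$
Define $s=s(w)$ and $u=u(w)$ by
$$w=e^{-E_1(s)}=se^{\gamma-\operatorname{Ein}(s)},\qquad w=ue^{1-u}.$$
Both functions are analytic near $[0,1)$. They map $(0,1)$ increasingly onto $(0,\infty)$ and $(0,1)$, respectively. For small $w$, expand
$$(u/w)^\beta(1-u)^n=\sum_{k\ge0}a_k(n)w^k,\qquad (s/w)^\beta e^{-sx}=\sum_{k\ge0}b_k(x)w^k.\tag{5}$$
Write $a_k=a_k(0)$, $b_k=b_k(0)$ and $\lambda_k=\beta/(\beta+k)$. With $r=\beta+k$, Lagrange inversion gives
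$$a_k=\frac\beta r\,\frac{e^{-r}r^k}{k!},\qquad b_k=\frac\beta r\,e^{-\gamma r}\,[s^k]\,e^{r\operatorname{Ein}(s)}.\tag{6}$$
Put
$$\sigma_P=\sum_ka_k\delta_{\lambda_k},\qquad \sigma_Q=\frac1{\Gamma(\beta+1)}\sum_k\lambda_kb_k\delta_{\lambda_k}.$$

**Lemma 1.** *The polynomials $a_k(\cdot)$ and $b_k(\cdot)$ are eigenfunctions of $P$ and $Q$, respectively, with eigenvalue $\lambda_k$. All the numbers $a_k,b_k$ are positive, and for $t\ge0$,*
$$\int\lambda^t\,d\sigma_P=P^t(0,0),\qquad\int\lambda^t\,d\sigma_Q=\mathbb P\{Y_{t+1}\le1\}.$$

*Proof.* From the definitions,
$$\sum_iP(n,i)\,u^\beta(1-u)^i=\beta\int_0^uz^\beta(1-z)^n\,\frac{(1-z)\,dz}z,$$
$$\int Q(x,dy)\,s^\beta e^{-sy}=\beta\int_0^sz^\beta e^{-zx}\,\frac{e^{-z}\,dz}z .$$
Since $dw/w=(1-u)\,du/u=e^{-s}ds/s$, both kernels act on these transforms as $F\mapsto\beta\int_0^wF(z)\,dz/z$. This operator multiplies $w^{\beta+k}$ by $\lambda_k$, which proves the first claim.

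The equation $ws'(w)=se^s$ shows recursively that the coefficients of $w,w^2,\dots$ in $s(w)$ are positive. Since $w\frac d{dw}\log(s/w)=e^s-1$, it follows that $b_k>0$. By Pringsheim's theorem, $\sum a_kw^k$ and $\sum b_kw^k$ converge for $|w|<1$. Hence, for $0<w<1$,
$$u^\beta\sum_iP^t(0,i)(1-u)^i=\sum_ka_k\lambda_k^tw^{\beta+k},\qquad s^\beta\,\mathbb Ee^{-sY_{t+1}}=\sum_kb_k\lambda_k^{t+1}w^{\beta+k}.$$
On $(0,1)$, the density of $Y_{t+1}$ is $\mathbb P\{Y_{t+1}\le1\}\,\beta y^{\beta-1}$. Letting $w\uparrow1$ finishes the proof. □

Now let $\sigma$ be any finite positive measure on $(0,1]$ with infinite support. Let $\mathcal F_n$ be the space of real polynomials $q$ that are divisible by $\lambda^{\lfloor n/2\rfloor}$ and satisfy
$$\int\lambda^{-i}q\,d\sigma=0,\qquad0\le i<n/2 .$$
These spaces decrease with $n$, and $\mathcal F_{n+2}=\mathcal F_1\cap\lambda\mathcal F_n$.

Put $m=\lceil n/2\rceil$. Let $\tau_n=\sigma$ for odd $n$ and $\tau_n=\lambda\sigma$ for even $n$. The integral conditions say that $q/\lambda^{\lfloor n/2\rfloor}$ is $\tau_n$-orthogonal to all polynomials of degree less than $m$. So $\mathcal F_n$ has no nonzero element of degree less than $n$, and its only monic element of degree $n$ is
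$$R_n=R_n^\sigma=\lambda^{\lfloor n/2\rfloor}\Pi_n,$$
where $\Pi_n$ is the monic orthogonal polynomial of degree $m$ for $\tau_n$. Thus $\mathcal F_n$ is spanned by $R_n,R_{n+1},\dots$. The zeros of $\Pi_n$ are positive, so $\Pi_n$ has sign $(-1)^m$ on $(-\infty,0]$.

Since $R_{n+1}/\lambda\in\mathcal F_{n-1}$, we can write
$$R_1=\lambda-c_0,\qquad R_{n+1}=\lambda(R_n-c_nR_{n-1})\quad(n\ge1).\tag{7}$$
All the $c_n$ are positive. This is clear for $c_0$. For even $n\ge2$, evaluate $\Pi_{n+1}=\lambda\Pi_n-c_n\Pi_{n-1}$ at $0$. For odd $n$, integrate $\Pi_{n+1}=\Pi_n-c_n\Pi_{n-1}$ against $\lambda^m\sigma$ to get $\int\Pi_n^2\,d\sigma=c_n\int\lambda\Pi_{n-1}^2\,d\sigma$.

Let $\mathcal C(\sigma)$ be the cone of finite nonnegative combinations of the $R_n^\sigma$. We record two facts:
$$p_n\in\mathcal C(\sigma_P),\qquad \lambda\,\mathcal C(\lambda\sigma)\subset\mathcal C(\sigma).\tag{8}$$

For the first, integrate $\lambda^t=\sum_nP^t(0,n)p_n$ against $\sigma_P$. Lemma 1 and induction on $t$ give $\int p_n\,d\sigma_P=0$ for $n\ge1$. Then (2) and induction give $p_n\in\mathcal F_n$, so $p_n$ is a positive multiple of $R_n^{\sigma_P}$.

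For the second, $\lambda R_n^{\lambda\sigma}=R^\sigma_{n+1}$ when $n$ is odd. When $n$ is even, $\lambda R_n^{\lambda\sigma}$ lies in the space $\mathcal F_n$ of $\sigma$, so it equals $R^\sigma_{n+1}+cR^\sigma_n$. Its coefficient of $\lambda^{n/2}$ vanishes, whence $c=-\Pi_{n+1}(0)/\Pi_n(0)>0$.

**Lemma 2.** *If $q\in\mathcal C(\sigma_Q)$, then $\delta_0Q\,q(Q)$ is a nonnegative measure.*

*Proof.* For any polynomial $q=q(0)+\lambda\tilde q$, the density of $\delta_0Q\,q(Q)$ with respect to $\beta y^{\beta-1}dy$ is given recursively by
$$f_q(y)=q(0)\mathbb 1_{y\le1}+\int_{(y-1)_+}^\infty f_{\tilde q}(x)\,\frac{\beta x^{\beta-1}}{(1+x)^\beta}\,dx.\tag{9}$$
It is constant on $(0,1]$, where its value is $\int q\,d\sigma_Q$ by Lemma 1. For $q\ne0$, it vanishes beyond $\deg q+1$, and on $(\deg q,\deg q+1)$ it has the sign of the leading coefficient of $q$.

Let $S(q)$ be the number of sign changes of $f_q$, and let $q$ be nonconstant. Suppose that $f_q$ alternates in sign at $1<y_0<\dots<y_l$. Then the integrals in (9) over $(y_0-1,y_1-1),\dots,(y_l-1,\infty)$ alternate, so $S(\tilde q)\ge l$. If $q\in\mathcal F_1$, then $f_q$ vanishes on $(0,1]$. If $q\in\mathcal F_2$, then the integral over $(0,\infty)$ vanishes too, and $(0,y_0-1)$ supplies one more alternation. Therefore
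$$S(q)\le S(\tilde q)+1-n\qquad\text{for }q\in\mathcal F_n,\ n=0,1,2.$$
For $n\ge2$, $q\in\mathcal F_n$ implies $\tilde q\in\mathcal F_{n-2}$. Induction on the degree now gives $S(q)\le\deg q-n$ for every nonzero $q\in\mathcal F_n$. So $f_{R_n}$ never changes sign, and it is positive on $(n,n+1)$. □

**Lemma 3.** *Suppose that $\int|\log\lambda|\,d\sigma<\infty$, that $\kappa\ge0$ is bounded and measurable, and that*
$$h(\lambda)=\int_0^\infty\Big(\frac1{1+y}-\frac1{\lambda+y}\Big)\kappa(y)\,dy .\tag{10}$$
*Then $\mathcal C(\sigma)\subset\mathcal C(e^h\sigma)$.*

*Proof.* Put $\sigma_\varepsilon=e^{\varepsilon h}\sigma$ for $0\le\varepsilon\le1$. Unless marked otherwise, $R_n,\Pi_n,\tau_n,c_n,\mathcal F_n$ refer to $\sigma_\varepsilon$. Since $\|\kappa\|_\infty\log\lambda\le h\le0$, the moments of $\sigma_\varepsilon$ are continuously differentiable in $\varepsilon$, and so is $R_n$.

We claim that $G=-\partial_\varepsilon R_n$ is a nonnegative combination of $R_0,\dots,R_{n-1}$, for each $n\ge1$. It has degree less than $n$, is divisible by $\lambda^{\lfloor n/2\rfloor}$, and satisfies
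$$\int\lambda^{-i}G\,d\sigma_\varepsilon=\int\lambda^{-i}hR_n\,d\sigma_\varepsilon,\qquad0\le i<n/2.\tag{11}$$
These conditions determine $G$ linearly from $h$, and constants in $h$ contribute nothing. By Fubini's theorem, it suffices to prove the claim for the solution of (11) with $h$ replaced by $-1/(\lambda+y)$, $y>0$. Write this solution as $G=\sum_{i<n}g_iR_i$.

If $\deg q\le m$, orthogonality gives $\int\frac{q\,\Pi_n}{\lambda+y}\,d\tau_n=q(-y)\int\frac{\Pi_n}{\lambda+y}\,d\tau_n$. Use this with $q=\lambda^{m-1}$ and with $q=\Pi_n$. The case $i=0$ of (11) becomes
$$g_0\int d\sigma_\varepsilon=-\int\frac{\lambda^{m-1}\Pi_n}{\lambda+y}\,d\tau_n=-\frac{(-y)^{m-1}}{\Pi_n(-y)}\int\frac{\Pi_n^2}{\lambda+y}\,d\tau_n>0 .$$

If $n\ge2$, then $G(0)=0$, so $g_1=g_0/c_0>0$. Combining the cases $i$ and $i+1$ of (11) shows that $(1+y/\lambda)G+R_n/\lambda\in\mathcal F_{n-2}$. Hence $(1+y/\lambda)G\in\mathcal F_{n-2}$. Expanding this polynomial by (7), we get
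$$y\,c_{i+1}\,g_{i+2}=g_i+y\,g_{i+1},\qquad0\le i\le n-3 .$$
So every $g_i$ is positive, which proves the claim.

Finally, write $R_n^\sigma=\sum_{i\le n}\rho_i(\varepsilon)R_i$. Here $\rho_n=1$, and $\rho_i(0)=0$ for $i<n$. Differentiating and using the claim shows that $\rho_i'$ is a nonnegative combination of $\rho_{i+1},\dots,\rho_n$. By downward induction, every $\rho_i$ is nonnegative on $[0,1]$. □

The next subsection proves the following.

**Lemma 4.** *There is a function $h$ of the form (10), with $0\le\kappa\le j$, such that $\lambda^{j-1}\sigma_Q$ is a positive multiple of $e^h\sigma_P$.*

Since $a_k=O(k^{-3/2})$, Lemma 3 applies to $\sigma_P$. Together with (8) and Lemma 4, it gives
$$\lambda^{j-1}p_n\in\lambda^{j-1}\mathcal C(\sigma_P)\subset\lambda^{j-1}\mathcal C(\lambda^{j-1}\sigma_Q)\subset\mathcal C(\sigma_Q).$$
By Lemma 2, the measures (3) are nonnegative.

**Analysis of the spectral ratio.** To prove Lemma 4, we interpolate $b_k/a_k$ by an analytic function, bound its growth, and bound its argument on the negative axis. For $r=|r|e^{i\theta}$ on the Riemann surface of the logarithm, let
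$$A(r)=\frac{e^{-r}r^{r-\beta}}{\Gamma(r-\beta+1)},\qquad B(r)=\frac1{2\pi i}\int_{\mathcal H}s^{\beta-1}e^{rE_1(s)}\,ds,\qquad\Omega(r)=\frac{B(r)}{A(r)} .$$
The contour $\mathcal H$ comes from $-\infty+i\theta$, circles the origin once and returns, while $\arg s$ runs from $-\pi$ to $\pi$. As $\operatorname{Re}s\to-\infty$ in a horizontal strip, $E_1(s)\sim e^{-s}/s$. The integrand therefore decays doubly exponentially in closed substrips of $|\operatorname{Im}s-\theta|<\pi/2$, and $B$ is analytic. It is real for $\theta=0$.

At $r=\beta+k$ the integrand is single-valued, and (6) gives
$$\Omega(\beta+k)=b_k/a_k.\tag{12}$$
For $\operatorname{Re}r<\beta$ we may collapse $\mathcal H$ onto a path from the origin. The reflection formula for $\Gamma$ then gives $\Omega=N/D$, where
$$N(r)=\int_0^{-\infty+i\theta}s^{\beta-1}e^{rE_1(s)}\,ds,\qquad D(r)=e^{-r}(re^{-i\pi})^{r-\beta}\,\Gamma(\beta-r),$$
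and $\arg s\to\pi$ along the path. As $D\neq0$ there, and $A\ne0$ for $\operatorname{Re}r>\beta-1$, the function $\Omega$ has no poles. We will also use
$$E_1(x+iy)=e^{-iy}\int_x^\infty\frac{e^{-z}}{z+iy}\,dz,\qquad y>0.\tag{13}$$

**Lemma 5.** *Uniformly in $0\le\theta\le\pi$, we have $\Omega(r)=O(|r|^{2/3})$ as $|r|\to\infty$, and $\Omega(r)=O(|r|^\beta\log^\beta(1/|r|))$ as $r\to0$.*

*Proof.* On the line $y=\theta+\pi/2$, (13) gives, for an absolute constant $c>0$,
$$\operatorname{Re}\big(rE_1(x+iy)\big)=-|r|\int_x^\infty\frac{ye^{-z}}{z^2+y^2}\,dz\le-\frac{c|r|e^{-x}}{1+x^2}.\tag{14}$$
For large negative $x$, the real part of the integral in (13) is asymptotic to $e^{-x}/x$. So for such $x$ an upper bound of the same form holds for all $\theta\le y\le\theta+\pi/2$, and we may move the tail of the contour to the line $y=\theta+\pi/2$. Stirling's formula gives $|A(r)|\asymp|r|^{-1/2}$ for large $r$ in the first quadrant, and $|D(r)|\asymp|r|^{-1/2}$ for large $r$ in the second.

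Let $|r|$ be large and put $\ell=\log|r|$. On $\operatorname{Re}s=\ell$ we have $|rE_1(s)|\le1$. For $\pi/2\le\theta\le\pi$, integrate along $[0,\ell]$, where $|e^{rE_1}|\le1$, then up to the line, then left along it. This gives $N(r)=O(\ell^\beta)$. For $\theta=0$, form $\mathcal H$ from the line, its mirror image, and a vertical segment at $\operatorname{Re}s=\ell$. This gives $B(r)=O(\ell^\beta)$.

The first bound thus holds in the second quadrant and on both edges of the first. Inside the first quadrant, contours that do not depend on $|r|$ give $B(r)=O(e^{K|r|})$ for some $K$. The Phragmén–Lindelöf theorem extends the bound to that quadrant.

For small $r$, integrate up the imaginary axis to the line and then left along it. By (14), $N(r)=O(\log^\beta(1/|r|))$, while $|D(r)|\asymp|r|^{-\beta}$. □

**Lemma 6.** *There is a continuous function $\eta:(0,\infty)\to(0,j)$ such that $\Omega(\beta\xi e^{i\pi})$ is a positive multiple of $e^{i\pi\eta(\xi)}$ for every $\xi>0$.*

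*Proof.* At $r=\beta\xi e^{i\pi}$ we have $D(r)>0$ and
$$N(r)=\int_0^{-\infty+i\pi}e^{\beta\psi(s)}\,d\log s,\qquad\psi(s)=\log s-\xi E_1(s).$$
Put $g(s)=s\psi'(s)=1+\xi e^{-s}$. In the strip $0<\operatorname{Im}s<2\pi$, its only zero is $s_*=\log\xi+i\pi$, and $\psi''(s_*)=1/s_*$. Let $\alpha_*=\arg s_*\in(0,\pi)$ and $\vartheta=\operatorname{Im}\psi(s_*)$. By (13),
$$\operatorname{Im}\psi(x+i\pi)=\int_x^\infty\frac{\pi(1-\xi e^{-z})}{z^2+\pi^2}\,dz .$$
So $\vartheta$ is the strict maximum of $\operatorname{Im}\psi$ on this line, and $0<\vartheta<\alpha_*$.

*The contour.* Along a ray $\arg s=\alpha\in(0,\pi)$, the derivative of $\operatorname{Im}\psi$ with respect to $\log|s|$ is $\operatorname{Im}g$. Thus $\operatorname{Im}\psi$ starts from $(1+\xi)\alpha$ and decreases strictly until $\operatorname{Im}s=\pi$. It then increases strictly until $\operatorname{Im}s=2\pi$, where it exceeds $\alpha$ by (13).

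Put $\alpha_0=\vartheta/(1+\xi)$. For $\alpha_0<\alpha<\alpha_*$, the ray has exactly one point with $\operatorname{Im}\psi=\vartheta$ and $0<\operatorname{Im}s<\pi$. For $\alpha_*<\alpha<\pi$, it has exactly one with $\operatorname{Im}\psi=\vartheta$ and $\pi<\operatorname{Im}s<2\pi$. These points form two smooth arcs, a lower and an upper one. Together with $s_*$ they make a curve $\mathcal S$, oriented by increasing $\alpha$. The monotonicity along the rays $\alpha_0$ and $\alpha_*$ shows that $\mathcal S$ starts at $0$ and is continuous at $s_*$.

The level set of $\operatorname{Im}\psi$ leaves the simple saddle $s_*$ in the four directions $(\alpha_*+l\pi)/2$. Seen from $s_*$, the two arcs lie in the sectors $(\alpha_*-\pi,0)$ and $(\alpha_*,\pi)$, which force $l=-1$ and $l=1$. So $\mathcal S$ is smooth at $s_*$. The angle $\chi=\arg(d\log s)$ is therefore continuous along $\mathcal S$. It lies in $(0,\pi)$, because $\alpha$ increases, and it equals $(\pi-\alpha_*)/2$ at $s_*$.

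On $\mathcal S$, the differential $d\psi=g\,d\log s$ is real. On the upper arc both factors lie in the upper half-plane, so $d\psi<0$. As $\alpha\uparrow\pi$ we have $\operatorname{Re}s\to-\infty$ and $\psi\sim-\xi e^{-s}/s$. Hence $\operatorname{Re}\psi\to-\infty$ and $\operatorname{Im}s\to\pi$. We may thus integrate along $\mathcal S$:
$$N(r)=e^{i\beta\vartheta}\int_{\mathcal S}e^{\beta\operatorname{Re}\psi}\,d\log s.\tag{15}$$

*The angle.* We show that $\chi<\pi-\alpha_*$ on all of $\mathcal S$. Otherwise, by continuity, $\chi=\pi-\alpha_*$ at some point $s\ne s_*$, and there $e^{-i\alpha_*}g(s)$ is real. As $g(s)=1-e^{s_*-s}$, the points of the strip where $e^{-i\alpha_*}g$ is real are
$$\zeta(y)=s_*+\log\frac{\sin(\alpha_*+y)}{\sin\alpha_*}+iy,\qquad-\alpha_*<y<\pi-\alpha_* .$$
For $y\ne0$, strict concavity of $\log\sin$ gives $\operatorname{Re}\zeta(y)<(\pi+y)\cot\alpha_*$, that is, $\arg\zeta(y)>\alpha_*$. So our point is on the upper arc, and it equals $\zeta(y)$ for some $y>0$. Direct computation gives
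$$\zeta'(y)=\frac{e^{i(\alpha_*+y)}}{\sin(\alpha_*+y)},\qquad g(\zeta(y))=\frac{e^{i\alpha_*}\sin y}{\sin(\alpha_*+y)} .$$
For $y>0$, integrating the first formula shows that $\arg\zeta(y)<\alpha_*+y$. Hence $\frac d{dy}\psi(\zeta(y))=g(\zeta)\zeta'/\zeta$ has argument
$$2\alpha_*+y-\arg\zeta(y)\in(\alpha_*,\alpha_*+y)\subset(0,\pi).$$
So $\operatorname{Im}\psi(\zeta(y))>\vartheta$ for all $y>0$, a contradiction.

The integral in (15) is therefore nonzero, with argument in $(0,\pi-\alpha_*]$. Define $\pi\eta(\xi)$ as this argument plus $\beta\vartheta$. It is continuous in $\xi$, because $N$ and $\vartheta$ are, and
$$0<\pi\eta(\xi)<\beta\alpha_*+(\pi-\alpha_*)\le\pi\max(\beta,1)\le\pi j.\qquad\square$$

*Proof of Lemma 4.* For $|\theta|<\pi$, put
$$\Phi(r)=\int_0^\infty\Big(\frac1{1+\xi}-\frac1{r/\beta+\xi}\Big)\eta(\xi)\,d\xi,\qquad M=\Omega\,e^{-\Phi}.$$
We show that $M$ is constant. It is real on $(0,\infty)$. As $r\to-\beta\xi$ from above, $\operatorname{Im}\Phi(r)\to\pi\eta(\xi)$. By Lemma 6, a local branch of $\log M$ then has imaginary part tending to $0$ along the negative axis. By the reflection principle, $M$ is analytic on $\mathbb C\setminus\{0\}$.

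Splitting the integral at $\beta\xi=|r|/2$ and $\beta\xi=2|r|$ gives
$$|\Phi(r)|=O\big(1+\big|\log|r|\big|+\log(1/|\sin\theta|)\big).$$
Combine this with Lemma 5, and average the subharmonic function $\log|M|$ over the disc with centre $r$ and radius $|r|/2$. We find that $M$ grows at most polynomially at $0$ and at $\infty$, so it is a Laurent polynomial.

On the positive axis, $\Phi(r)\ge0$ for $r\ge\beta$, and $\Phi(r)\ge j\log(r/\beta)$ for $r\le\beta$. Lemma 5 gives $M(r)=o(r)$ as $r\to+\infty$. Since $j-\beta<1$, it also gives $M(r)=o(1/r)$ as $r\downarrow0$. Hence $M$ is the constant $\Omega(\beta)>0$.

By (12), $\lambda^{j-1}\sigma_Q$ is therefore a positive multiple of $e^h\sigma_P$, where $h(\lambda)=j\log\lambda+\Phi(\beta/\lambda)$. The substitution $\xi=1/y$ puts $h$ in the form (10), with $\kappa(y)=j-\eta(1/y)$. □

**Analysis of the shift.** It remains to prove that $d\ge\beta-1$ is necessary. A linked coupling with $\lfloor X_t\rfloor\le Z_t+d$ yields a link in which each $\mu_n$ is carried by $[0,n+d+1]$. Take any such link. Along a subsequence of $n$, the law of $x/n$ under $\mu_n$ converges, with all its moments, to that of a random variable $C\in[0,1]$.

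By (1) and Lemma 1, $n\mapsto\int b_k(x)\,\mu_n(dx)$ satisfies $Pf=\lambda_kf$. A solution of this equation is determined by $f(0)$, so this one is a multiple of $a_k(n)$. By (5), the leading terms of $a_k(n)$ and $b_k(x)$ are $e^{-(\beta+k)}(-n)^k/k!$ and $e^{-\gamma(\beta+k)}(-x)^k/k!$. Dividing by $n^k$ and passing to the limit identifies the multiple. At $n=0$ we obtain
$$\int b_k(x)\,\mu_0(dx)=e^{(1-\gamma)(\beta+k)}\,a_k\,\mathbb EC^k.\tag{16}$$

Let $L$ be Lambert's function, defined by $L(y)e^{L(y)}=y$, so that $u(w)=-L(-w/e)$. Let $I(z)=\int_0^z(e^y-1)\,dy/y$. Multiply (16) by $w^k$, sum over $k$, and put $s=-z$. For small $z$ this gives
$$\int e^{zx}\mu_0(dx)=e^{\beta I(z)}\;\mathbb E\exp\big(-\beta L(Cze^{I(z)})\big).$$
Both sides are analytic along $[0,\infty)$, so the identity holds for all $z>0$. Now $L$ is increasing and $C\le1$. Also $L(y)\sim\log y$ and $I(z)\sim e^z/z$ at infinity. Therefore, as $z\to\infty$,
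$$e^{(d+1)z}\ge\int e^{zx}\mu_0(dx)\ge\Big(\frac{L(ze^{I(z)})}z\Big)^\beta\sim\frac{e^{\beta z}}{z^{2\beta}} .$$
So $d+1\ge\beta$, and the proof of Theorem 1 is complete.

*Remark.* For the link (3), equation (16) reads $\mathbb EC^k=\lambda_k^j\,e^{(\gamma-1)(\beta+k)}\,\Omega(\beta+k)$. The laws of $x/n$ thus converge along the full sequence. Since $\Omega(\beta)\le\Omega(\beta+k)=O(k^{2/3})$, the support of the limit has right endpoint $e^{\gamma-1}=0.655\ldots$, for every $\beta$.

**Comparison with other methods.** The stationary coupling of Devroye and Fawzi (2010) satisfies (a) and (b), but not (c). In it, given $(Z_0,Z_1)=(0,1)$, the variable $X_1$ has the density $\varphi_1$ described above. So it has mean $1$, and it lies below $1$ with probability $2\log2-1<0.39$. Given $(Z_0,Z_1,Z_2)=(0,1,1)$, Jensen's inequality shows that $X_2<1$ with probability
$$\mathbb E\min\Big(1,\frac3{1+X_1}-1\Big)\ge\frac12-(2\log2-1)\Big(3\log\frac32-1\Big)>0.41 .$$
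Our coupling removes this dependence on the path, at two costs. The update of $Z$ looks at $X$, and it involves the iterated integrals $\varphi_n$. Their method remains the simpler one for generating variates.

The Poisson kernel used by Miclo and Patie (2019) also turns $Q$ into an integer chain. That chain adds a Poisson number of particles before each thinning, its stationary law is not Poisson, and the kernel gives no domination. With $P$ prescribed, (1) is easy to solve in signed measures, and the difficulty is positivity, as it is for the quasi-links of Fill and Lyzinski (2014). Equality of eigenvalues does not decide the question: by Lemma 1 it holds for every $\beta$, while $d=0$ is possible only for $\beta\le1$.

Several tools above are classical. Up to a change of variable, $\sigma_P$ is the orthogonality measure of the Tricomi–Carlitz polynomials, which arise for the infinite-server queue in Karlin and McGregor (1958). Recurrence (7) is the usual relation between orthogonal and kernel polynomials (Chihara, 1978). Lemma 2 is a variation-diminishing argument in the manner of Karlin (1968). Lemma 3 is in the spirit of Wilson (1970) and Micchelli (1978), who study nonnegative expansions of one orthogonal family in another. Our cones differ from theirs in that they interleave two orthogonal families, multiplied by growing powers of $\lambda$.

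## References

J.H. Blanchet and K. Sigman. On exact sampling of stochastic perpetuities. *Journal of Applied Probability*, 48A:165–182, 2011.

T.S. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, New York, 1978.

K. Cloud and M. Huber. Fast perfect simulation of Vervaat perpetuities. *Journal of Complexity*, 42:19–30, 2017.

L. Devroye and O. Fawzi. Simulating the Dickman distribution. *Statistics and Probability Letters*, 80:242–247, 2010.

P. Diaconis and J.A. Fill. Strong stationary times via a new form of duality. *Annals of Probability*, 18:1483–1522, 1990.

K. Dickman. On the frequency of numbers containing prime factors of a certain relative magnitude. *Arkiv för Matematik, Astronomi och Fysik*, 22:1–14, 1930.

J.A. Fill and M. Huber. Perfect simulation of Vervaat perpetuities. *Electronic Journal of Probability*, 15:96–109, 2010.

J.A. Fill and V. Lyzinski. Hitting times and interlacing eigenvalues: a stochastic approach using intertwinings. *Journal of Theoretical Probability*, 27:954–981, 2014.

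C.M. Goldie and R. Grübel. Perpetuities with thin tails. *Advances in Applied Probability*, 28:463–480, 1996.

H.-K. Hwang and T.-H. Tsai. Quickselect and the Dickman function. *Combinatorics, Probability and Computing*, 11:353–371, 2002.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

S. Karlin and J. McGregor. Many server queueing processes with Poisson input and exponential service times. *Pacific Journal of Mathematics*, 8:87–118, 1958.

C.A. Micchelli. A characterization of M. W. Wilson's criterion for nonnegative expansions of orthogonal polynomials. *Proceedings of the American Mathematical Society*, 71:69–72, 1978.

L. Miclo. On the Markovian similarity. In *Séminaire de Probabilités XLIX*. Springer, 2018.

L. Miclo and P. Patie. On a gateway between continuous and discrete Bessel and Laguerre processes. *Annales Henri Lebesgue*, 2:59–98, 2019.

L. Miclo, P. Patie, and R. Sarkar. Discrete self-similar and ergodic Markov chains. arXiv:2203.02534, 2022.

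L.C.G. Rogers and J.W. Pitman. Markov functions. *Annals of Probability*, 9:573–582, 1981.

W. Vervaat. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Advances in Applied Probability*, 11:750–783, 1979.

M.W. Wilson. Nonnegative expansions of polynomials. *Proceedings of the American Mathematical Society*, 24:100–102, 1970.
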